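# Sharp worst-case limits for low redundancy estimation of correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low redundancy estimate of a correlation matrix divides $N$ time series into $K$ classes and stores one value per pair of classes. We determine how accurate such estimates can be in the worst case over series of arbitrary length, when $K\to\infty$ and $N/K\to\infty$. The optimal mean squared loss is $(0.3069\ldots+o(1))/\ln K$. For algorithms that correlate series with linear combinations of at most $K$ pivots, we find the exact asymptotic trade-off between loss and correlation computations: the optimum is reached at $1.5918\ldots\cdot N\ln K$ computations. For algorithms that compute arbitrary pairwise correlations and $N\ge K^3$, the lower bound holds with half the budget. Finally, on some inputs the COREQ algorithm has constant loss or linearly many classes for every fixed threshold. In contrast, there are always pivots and class-specific thresholds in $[-1,1]$ for which its partition, combined with block averages, has loss at most $(2+o(1))/\ln K$.

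## 1 Introduction

Correlation matrices of large time series collections are often too big to compute or store. Scharwächter, Geier, Faber and Müller [1] therefore proposed estimates that are constant on the blocks of a partition. Their algorithm COREQ repeatedly picks a pivot and forms a class from all unassigned series whose correlation with the pivot is at least $\alpha$. Its guarantee requires $\alpha$ close to 1, where all classes may be singletons. Their experiments show small *average* losses for much smaller models.

This leaves three questions. How small can the average loss be made on arbitrary data? How many correlation computations does that take? Does it help to adapt $\alpha$ during the run, as [1] suggests for future work? We study them for the squared error with which [1, Section 4.3] relates low redundancy estimation to K-Means.

The idea is that a collection has only one unit of variance to distribute. Strong directions are few and therefore cheap to encode, while weak directions contribute little to the correlations. The hardest collections lie in between: they are isotropic in about $1.63\ln K$ dimensions.

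We make three contributions. First, we determine the worst-case loss, including its constant, as $K$ grows and the relative model size vanishes. Second, we determine the loss under a budget of correlation computations for pivot algorithms, and give a lower bound for arbitrary pairwise computations. Third, we show that a fixed $\alpha$ cannot approach this limit, whereas suitably adapted thresholds reach it up to a constant factor.

## 2 Related work

Two lines of work are close to ours. The first concerns partitions of arbitrary vectors. Boedihardjo, Strohmer and Vershynin [2] prove a regularity lemma for positive semidefinite matrices that bounds our loss by $O(1/\ln K)$. Jain, Sah and Sawhney [3] determine the order of the related covariance loss, and Alon and Klartag [4] determine the order of the size of inner product sketches. These results leave the optimal constant open.

The second concerns Gaussian data. Ordentlich and Polyanskiy [5] find the rate-distortion function for the product of two independent Gaussian matrices. The function $f$ and the critical rate $r_*$ below are theirs, as is the use of a log-determinant constraint in the converse. Maximizing their formula over the dimension suggests the constant in Theorem 1. However, their corresponding guarantee for arbitrary data has an additional term proportional to the squared norm of the product. We show that no collection, of any dimension or spectrum, is asymptotically harder than the Gaussian one. Our converse also allows all inter-class values to depend on the data, and it accounts for adaptive computations.

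Entry queries for low-rank approximation and kernel clustering are studied in [6, 7, 8], up to constant or logarithmic factors. We are not aware of an earlier sharp trade-off between classes and computations. Our algorithm uses classical ingredients: transform coding with rate allocation [9], random spherical codebooks [10], and projection onto sampled pivots as in the Nyström method. One step of our lower bound is the method of mixtures [11].

## 3 Limits of low redundancy estimation

### 3.1 Preliminaries

We identify standardized series with unit vectors $x_1,\dots,x_N$, the rows of a matrix $X$, so that the correlation matrix is $R=XX^\top$. Any unit vectors in $\mathbb R^{T-1}$ can be realized by series of length $T$, and we do not restrict $T$. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The matrix $\Sigma=X^\top X/N$ has trace 1.

An estimate consists of a partition with indicator matrix $Z$ and a matrix $C$ of inter-class values. Its *squared loss* is
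$$E=N^{-2}\|R-ZCZ^\top\|^2 .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ that averages within classes, and let $S=X^\top\Pi X/N$.

**Lemma 1.** *For any matrix $X$ and any partition, $\min_C E=\|\Sigma\|^2-\|S\|^2$, attained by the block averages. If $P$ is an orthogonal projection and $C$ consists of the inner products of the class means of the vectors $Px_i$, then $E\le\|\Sigma\|^2-\|PSP\|^2$.*

*Proof.* The orthogonal projection of $R$ onto the block-constant matrices is $\Pi R\Pi$. Also $\|R\|=N\|\Sigma\|$ and $\|\Pi R\Pi\|=N\|S\|$, which gives the first claim. The second estimate is $A=\Pi XPX^\top\Pi$. It satisfies $\|A\|=N\|PSP\|$ and $\langle R,A\rangle=N^2\|SP\|^2\ge\|A\|^2$. Now expand $\|R-A\|^2$. ∎

### 3.2 Problem statement

Put $L=\ln K$. Unless stated otherwise, limits are taken as $K\to\infty$ and $N/K\to\infty$. The second condition says that the model size of [1], the number of parameters relative to the full matrix, tends to zero.

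Algorithms may be adaptive and randomized, and we count only their correlation computations. We consider two types of access.

- A *pairwise algorithm* computes entries of $R$ of its choice.
- A *pivot algorithm* selects at most $K$ series as pivots, at any time. One computation returns the inner product of a series with a linear combination of the current pivots.

COREQ belongs to both types.

**Problem 1.** *Find the smallest worst-case loss of estimates with at most $K$ classes, with and without a budget of $qN\ln K$ computations.*

Define
$$f(r)=(1-e^{-2r})^2,\qquad g(r)=1-f(r).$$
The derivative of $f(r)/r$ has the sign of $1+4r-e^{2r}$. Hence $f(r)/r$ increases up to the positive root $r_*=0.6282\ldots$ of this expression and decreases afterwards. For $q\in(0,\infty]$ put
$$r=\max(r_*,1/q),\qquad b(q)=f(r)/r .$$
Thus $b(q)=q(1-e^{-2/q})^2$ increases strictly up to $q_*=1/r_*=1.5918\ldots$, and then stays at $b_*=0.8145\ldots$

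**Theorem 1 (Classes).** *The maximum over all collections of the smallest squared loss with at most $K$ classes is*
$$\frac{1+o(1)}{4b_*\ln K}=\frac{0.3069\ldots+o(1)}{\ln K}.$$
*Whenever $m/\ln K\to\infty$, a pairwise algorithm attains this bound in expectation with $mN$ computations.*

**Theorem 2 (Computations).** *Fix $q\in(0,\infty)$, and allow at most $K$ classes and $qN\ln K$ computations.*

*(i) The smallest worst-case expected squared loss of a pivot algorithm is $\dfrac{1+o(1)}{4b(q)\ln K}$.*

*(ii) If $N\ge K^3$, every pairwise algorithm has worst-case expected squared loss at least $\dfrac{1-o(1)}{4b(2q)\ln K}$.*

For example, the constant in (i) is about $0.519$ for $q=1/2$, about $0.334$ for $q=1$, and about $0.307$ for all $q\ge q_*$.

## 4 Optimal estimates

### 4.1 Approximations with quality guarantees

A class label carries $L$ nats, which we distribute over $n$ coordinates. The first lemma shows that equal variances are the worst case once the average rate is at least $r_*$.

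**Lemma 2.** *Let $r\ge r_*$, and let $\nu_1,\dots,\nu_n\ge0$ have sum $w$. There are rates $r_j\ge0$, equal for equal $\nu_j$, with*
$$\sum_j r_j\le nr,\qquad \sum_j\nu_j^2\,g(r_j)\le g(r)\,w^2/n .$$

*Proof.* Assume $w>0$. The function
$$h(t)=\frac1{g(t)}=\frac12\Big(e^{2t}+\frac1{2-e^{-2t}}\Big)$$
is convex and increases from $h(0)=1$ to infinity. Moreover,
$$\tau:=\frac{h(r)}{h'(r)}=\frac14\Big(1+\frac1{1-e^{-2r}}\Big)<0.6<r .$$
Put $s_j=n\nu_j/w$ and define $r_j$ by $h(r_j)=\max(1,h(r)s_j)$. Then $\nu_j^2g(r_j)\le g(r)\nu_jw/n$, which sums to the second claim.

We also have $r_j\le r+\tau(s_j-1)$. For $r_j>0$ this is the tangent inequality for $h$ at $r$, and for $r_j=0$ it follows from $\tau<r$. Summing gives the first claim. ∎

The next lemma realizes these rates without any assumption on the distribution of the data.

**Lemma 3.** *Fix $r\ge r_*$ and let $n=\lfloor(L-L^{4/5})/r\rfloor$. Let the rows $y_1,\dots,y_N$ of $Y$ lie in the unit ball of $\mathbb R^n$. Put $v_j=N^{-1}\sum_i y_{ij}^2$ and $w=\sum_jv_j$. There is a partition into at most $K$ classes for which $S_Y=Y^\top\Pi Y/N$ satisfies, uniformly in $Y$,*
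$$\|S_Y\|^2\ge\sum_jv_j^2-g(r)\,w^2/n-o(1/L).$$

*Proof.* Sort the coordinates so that $v_1\ge\dots\ge v_n$. Then $v_j\le1/j$. Make each of the first $\lceil L^{3/4}\rceil$ coordinates a group of its own, and cut the rest into $O(L^{3/4})$ consecutive groups of size at most $L^{1/4}$.

Let $\nu_j$ be the mean of the $v$'s in the group of $j$. The ranges of the $v$'s within the groups sum to at most $L^{-3/4}$. Therefore
$$\sum_j v_j^2-\sum_j\nu_j^2=\sum_j(v_j-\nu_j)^2\le L^{-5/4}. \tag{1}$$
Apply Lemma 2 to the $\nu_j$.

Consider a group of size $\ell$ with mean variance $\nu$ and rate $t$. A spherical cap in $\mathbb R^\ell$ of angular radius $\psi\le\pi/2$ has normalized measure at least $\sin^{\ell-1}\psi/(2\ell)$. Indeed, it projects onto an $(\ell-1)$-ball of radius $\sin\psi$, and the sphere has area at most $2\ell$ times the volume of the unit $(\ell-1)$-ball.

Draw $\lceil2\ell Le^{\ell t}\rceil$ independent uniform unit vectors. Taking $\sin\psi=e^{-t}$, we see that a fixed $y\in\mathbb R^\ell$ is within distance $e^{-t}|y|$ of one of the lines they span, except with probability $e^{-L}$. Encode $y$ by the nearest line and by its coordinate on that line, rounded to a multiple of $1/L$. For $|y|\le1$, the expected squared error is at most $e^{-2t}|y|^2+L^{-2}$. Hence some codebook has mean squared error at most $e^{-2t}\ell\nu+L^{-2}$ on this group of coordinates of $Y$.

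Put two series in the same class if their codes agree in all groups. For large $K$, the logarithm of the number of classes is at most
$$\sum_jr_j+O(L^{3/4}\ln L)\le L .$$

Class means minimize squared error. So the diagonal block of $S_Y$ belonging to the group above has trace at least $(1-e^{-2t})\ell\nu-L^{-2}$. By Cauchy–Schwarz, its squared norm is at least $\ell\nu^2f(t)-2\nu L^{-2}$. Summing over the groups gives
$$\|S_Y\|^2\ge\sum_j\nu_j^2-\sum_j\nu_j^2g(r_j)-2L^{-2}.$$
Lemma 2 and (1) finish the proof. ∎

### 4.2 An estimation algorithm

Let $r=\max(r_*,1/q)$, with $q=\infty$ for Theorem 1, and take $n$ from Lemma 3. The algorithm has three steps.

1. Draw $m$ pivots uniformly with replacement and compute their mutual correlations.
2. Choose orthonormal $u_1,\dots,u_n$ in their span, as described below, and obtain $y_{ij}=\langle x_i,u_j\rangle$. If the span has dimension less than $n$, the surplus $u_j$ are zero.
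3. Partition by Lemma 3, and output the inner products of the class means of the $y_i$.

The last step needs no correlation computations. With $v_j=u_j^\top\Sigma u_j$ and $w=\sum_jv_j$, Lemmas 1 and 3 give
$$E\le\|\Sigma\|^2-\sum_{j\le n}v_j^2+g(r)\,w^2/n+o(1/L). \tag{2}$$

Suppose $\lambda_1\ge\lambda_2\ge\dots\ge0$ have sum at most 1, and let $\hat w=\sum_{j\le n}\lambda_j$. Since $\lambda_n\le\hat w/n$,
$$\sum_{j>n}\lambda_j^2+\frac{g(r)\hat w^2}n\le\frac{\hat w\,(1-f(r)\hat w)}n\le\frac1{4f(r)n}=\frac{1+o(1)}{4b(q)L}. \tag{3}$$

Let $\hat\Sigma$ be the mean of $xx^\top$ over the sampled pivots, and put $\Delta=\|\Sigma-\hat\Sigma\|$. By independence, $\mathbb E\Delta^2\le1/m$.

*Proof of the upper bound in Theorem 1.* Compute all $mN$ correlations with the pivots. They determine the projections $Qx_i$ onto the span of the pivots. Let the $u_j$ be leading eigenvectors of $Q\Sigma Q$, so that the $v_j$ are its leading eigenvalues. Since $(I-Q)\hat\Sigma=0$,
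$$\|\Sigma\|^2-\|Q\Sigma Q\|^2\le2\|(I-Q)\Sigma\|^2\le2\Delta^2 .$$
Now (2) and (3) give $\mathbb E E\le(1+o(1))/(4b_*L)+2/m$. ∎

*Proof of the upper bound in Theorem 2(i).* Take $m=\lceil L^4\rceil$, and let the $u_j$ be leading eigenvectors of $\hat\Sigma$, with eigenvalues $\lambda_j$. Step 1 determines them as linear combinations of the pivots. For large $K$ we have $m\le K$, and the number of computations is at most $m^2+nN\le qNL$.

We have $\sum_{j\le n}(v_j-\lambda_j)^2\le\Delta^2$. Therefore
$$\|\Sigma\|^2\le\|\hat\Sigma\|^2+2\Delta,\qquad \sum_{j\le n}v_j^2\ge\sum_{j\le n}\lambda_j^2-2\Delta,\qquad \frac{w^2}n\le\frac{\hat w^2}n+2\Delta .$$
By (2) and (3), $E\le(1+o(1))/(4b(q)L)+6\Delta$. Finally, $\mathbb E\Delta\le L^{-2}$. ∎

## 5 Lower bounds

### 5.1 A hard collection

Fix $q\in(0,\infty]$, write $b=b(q)$, and let $d=\lceil2bL\rceil$. Let $\gamma$ be the standard Gaussian law on $N\times d$ matrices $G$. Let $\mu$ be $\gamma$ conditioned on $|G_i|^2\le d$ for every row $G_i$. The median of a chi-squared variable is below its mean, so
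$$\mu(\mathcal A)\le2^N\gamma(\mathcal A)\quad\text{for every event }\mathcal A. \tag{4}$$
We may thus discard any fixed number of events of $\gamma$-probability at most $e^{-2N}$.

For $G\sim\mu$, define the unit vectors
$$x_i=\Big(G_i/\sqrt d,\ \sqrt{1-|G_i|^2/d}\;e_i\Big)\in\mathbb R^{d+N}.$$
Then $R$ differs from $GG^\top/d$ only on the diagonal, and by at most 1 in each entry.

Under $\mu$ the rows are independent, with second moment $\kappa I$ where $1-2\sqrt{2/d}\le\kappa\le1$. Also $\mathbb E\|G^\top G/N-\kappa I\|^2\le d^2/N\to0$. So with probability $1-o(1)$, all eigenvalues of $G^\top G$ are $(1+o(1))N$.

Refining a partition cannot increase its optimal loss. We therefore refine every partition, by a fixed rule, to exactly $K$ classes. Let $\sigma_1,\dots,\sigma_d\in[0,1]$ be the eigenvalues of $(G^\top G)^{-1}G^\top\Pi G$. They measure how much variance the partition explains in each direction.

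We have $\|G^\top\Pi G\|^2\le(1+o(1))N^2\sum_j\sigma_j^2$. Apply Lemma 1 to $G/\sqrt d$. The diagonal changes $\sqrt E$ by at most $N^{-1/2}=o(d^{-1/2})$. Hence, with probability $1-o(1)$, every estimate satisfies
$$E\ge\frac{d-\sum_j\sigma_j^2-o(d)}{d^2}. \tag{5}$$

### 5.2 Two constraints on the explained variance

The first constraint comes from the number of classes.

**Lemma 4.** *With $\mu$-probability $1-o(1)$, all partitions into $K$ classes satisfy*
$$-\tfrac12\sum_j\ln(1-\sigma_j)\le(1+o(1))L .$$

*Proof.* Fix $\Pi$ and work under $\gamma$. The product
$$\Lambda=\prod_j(1-\sigma_j)=\frac{\det(G^\top(I-\Pi)G)}{\det(G^\top G)}$$
is Wilks' statistic. For $N-K\ge d$, it is distributed as a product of independent $\mathrm{Beta}(a_j,K/2)$ variables, where $a_j=(N-K-j+1)/2$ and $j=1,\dots,d$ [12, Section 8.4].

Let $s=(N-K-d)/2=(1-o(1))N/2$. The moment of order $-s$ of the $j$-th factor is
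$$\frac{B(a_j-s,K/2)}{B(a_j,K/2)}\le\frac{\pi\,(N/2)^{K/2}}{\Gamma(K/2)}\le\pi K\,(eN/K)^{K/2}=e^{o(N)}.$$
Here we used $a_j-s\ge1/2$, together with $\Gamma(a+c)/\Gamma(a)\le(a+c)^c$ and $\Gamma(c+1)\ge(c/e)^c$.

Thus $\mathbb E\Lambda^{-s}=e^{o(NL)}$. Apply Markov's inequality and a union bound over at most $K^N$ partitions. Outside $\gamma$-probability $e^{-2N}$, all of them satisfy $s\ln(1/\Lambda)\le NL+2N+o(NL)$. Now use (4). ∎

The second constraint comes from the budget. We prove it for arbitrary *linear measurements* $\langle G,A\rangle$, where each matrix $A$ may depend on the earlier answers.

**Lemma 5.** *Let $q<q_*$, so that $r=1/q$. Suppose a deterministic procedure outputs a partition after at most $M=(q+o(1))NL$ adaptive linear measurements of $G$. With $\mu$-probability $1-o(1)$, uniformly over such procedures, its output satisfies*
$$\sum_j\sigma_j\le(1+o(1))(1-e^{-2r})L/r .$$

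*Proof.* Work under $\gamma$. Since $2f(r)>1$, we have $M\le Nd$ for large $K$. By orthogonalizing and padding, we may assume that there are exactly $M$ measurements, in orthonormal directions $A_1,\dots,A_M$.

Each answer $z_t$ is standard Gaussian given the earlier ones. Put $\xi=\sum_tz_tA_t$. Given all answers, $G-\xi$ is standard Gaussian on the orthogonal complement of the $A_t$.

We use the tail bound $\Pr(\chi^2_k>k+2\sqrt{kx}+2x)\le e^{-x}$ [13] with $x=2N$. The output $\Pi$ is determined by the answers, and $G\mapsto\Pi G$ is a projection of rank $Kd$. So, outside two events of probability at most $e^{-2N}$,
$$\|\xi\|^2\le(1+o(1))M,\qquad\|\Pi(G-\xi)\|^2=O(Kd+N)=o(NL). \tag{6}$$

It remains to bound $\|\Pi\xi\|$. Let $\theta=e^{2r}$. A standard Gaussian $z$ satisfies
$$\mathbb E\exp\big(cz-(\theta-1)z^2/2\big)=\theta^{-1/2}e^{c^2/(2\theta)}.$$
For a fixed matrix $V$, the numbers $c_t=\langle V,A_t\rangle$ are determined by the answers before step $t$, and $\sum_t c_t^2\le\|V\|^2$. Successive conditioning therefore gives
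$$\mathbb E\exp\Big(\langle V,\xi\rangle-\frac{\|V\|^2}{2\theta}-\frac{\theta-1}2\|\xi\|^2\Big)\le\theta^{-M/2}.$$

Now fix any partition, with projection $\Pi$, and put $\eta=K/N$. Average the last inequality over a centered Gaussian $V$ on the range of $G\mapsto\Pi G$, with variance $\theta(1/\eta-1)$ in each direction. The Gaussian integral yields
$$\mathbb E\exp\Big(\frac{\theta(1-\eta)}2\|\Pi\xi\|^2-\frac{\theta-1}2\|\xi\|^2\Big)\le\theta^{-M/2}\eta^{-Kd/2}.$$
The last factor is $e^{o(NL)}$. By Markov's inequality and a union bound, outside probability $e^{-2N}$ every partition satisfies
$$\theta(1-\eta)\|\Pi\xi\|^2\le(\theta-1)\|\xi\|^2-M\ln\theta+2NL+o(NL).$$
In particular, the output does.

Since $M\ln\theta=(2+o(1))NL$, this inequality and (6) give
$$\|\Pi G\|^2\le(1+o(1))(1-e^{-2r})NL/r .$$
Pass to $\mu$ by (4), and use $\sum_j\sigma_j\le\|\Pi G\|^2/\lambda_{\min}(G^\top G)$. ∎

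The two constraints together give exactly the bound of Section 4.

**Lemma 6.** *With $\mu$-probability $1-o(1)$, the inequality $E\ge(1-o(1))/(4bL)$ holds*

*(a) for all estimates with at most $K$ classes, if $q\ge q_*$;*

*(b) for all estimates on the partition output by a procedure as in Lemma 5, if $q<q_*$.*

*Proof.* The function $\varphi(\sigma)=-\ln(1-\sigma)/(2\sigma)$ has a power series with positive coefficients, so it is increasing and convex on $[0,1)$. Its tangent inequality at $\sigma_0=1-e^{-2r}$ can be written as
$$\sigma\le c_0+c_1\varphi(\sigma),\qquad c_1=\frac1{\varphi'(\sigma_0)}>0,\qquad c_0=\sigma_0-\frac{\varphi(\sigma_0)}{\varphi'(\sigma_0)},$$
with equality at $\sigma_0$.

The coefficient $c_0$ has the sign of the derivative of $\varphi(\sigma)/\sigma$ at $\sigma_0$. For $\sigma=1-e^{-2t}$, this ratio equals $t/f(t)$. Hence $c_0\ge0$, and $c_0=0$ in case (a).

Multiply the tangent inequality at $\sigma_j$ by $\sigma_j$ and sum over $j$. Apply Lemma 4, and in case (b) also Lemma 5. Since $\varphi(\sigma_0)=r/\sigma_0$,
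$$\sum_j\sigma_j^2\le(1+o(1))\Big(c_0\frac{\sigma_0L}r+c_1L\Big)=(1+o(1))\frac{\sigma_0^2L}r=(1+o(1))\,bL .$$
Insert this and $d=\lceil2bL\rceil$ into (5). ∎

### 5.3 From measurements to correlation computations

Lemma 6(a) proves the lower bound in Theorem 1. It also covers Theorem 2(i) for $q\ge q_*$ and Theorem 2(ii) for $2q\ge q_*$.

In the remaining cases we fix the random choices of the algorithm and bound its expected loss under $\mu$. Averaging over those choices then gives an input with at least that expected loss. The simulations below stop with an arbitrary partition if they meet an invalid input or exceed their budget.

*Proof of the lower bound in Theorem 2(i).* Whenever a series becomes a pivot, measure all $d$ entries of its row. This determines the series. If $x_i$ is not a pivot, its inner product with a combination $\sum_pc_px_p$ of pivots is $\langle G_i,\sum_pc_pG_p\rangle/d$, which is one linear measurement. The total is at most $qNL+Kd=(q+o(1))NL$, so Lemma 6(b) applies. ∎

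*Proof of Theorem 2(ii).* Use the hard collection for the parameter $2q$. Independently of it, choose a uniformly random set $J$ of $N'=\lceil KL\rceil$ indices.

First fix the data, and hence the graph of computed pairs. The probability that $J$ contains an edge is at most $qNL(N'/N)^2=o(1)$, because $N\ge K^3$. The numbers $\delta_i=\min(\deg i,d)$ have mean at most $2qL$. Their sum over $J$ has variance at most $N'd^2$. So it is at most $2qLN'+dN'^{2/3}=(2q+o(1))N'L$ with probability $1-o(1)$.

Next fix $J$ and all rows outside $J$ instead. A computed pair with exactly one index in $J$ is a linear measurement of the submatrix $G_J$. At most $\delta_i$ of the measurements on row $i$ are linearly independent, and the others can be skipped. Stop the simulation if a pair inside $J$ is requested or the above number of measurements is exceeded. By the previous paragraph, this has overall probability $o(1)$.

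The matrix $G_J$ has law $\mu$ with $N'$ rows, and $N'/K\to\infty$. By Lemma 6(b), the squared loss on $J\times J$ is therefore at least $(1-o(1))/(4b(2q)L)$ with probability $1-o(1)$. For fixed data, the mean of this loss over $J$ is at most $E+4/N'$, where the second term covers the diagonal. The claim follows. ∎

The experiments in [1] use the absolute loss. Our results determine its order.

**Corollary 1.** *The worst case of the smallest mean absolute loss with at most $K$ classes is $\Theta(1/\sqrt{\ln K})$. It is at most $(0.555+o(1))/\sqrt{\ln K}$.*

*Proof.* The upper bound follows from Theorem 1 by Cauchy–Schwarz.

For the lower bound, let $\|\cdot\|_p$ be the entrywise $p$-norm, normalized by $N^{-2/p}$. Block averaging contracts these norms. So $W=R-\Pi R\Pi$ satisfies $\|W\|_4\le2\|R\|_4$, and $\|W\|_1\le2\|R-ZCZ^\top\|_1$ for every $C$.

For the hard collection with $q=\infty$, we have $\mathbb E\|R\|_4^4\le1/N+12(d+2)/d^3=O(L^{-2})$. By Markov's inequality and Lemma 6(a), some collection has $\|R\|_4=O(L^{-1/2})$ and $\|W\|_2=\Omega(L^{-1/2})$ for all partitions. Hölder's inequality gives $\|W\|_1\ge\|W\|_2^3/\|W\|_4^2=\Omega(L^{-1/2})$. ∎

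## 6 Worst-case evaluation of COREQ

### 6.1 A fixed threshold

A single threshold cannot serve tight and loose groups at the same time.

**Theorem 3.** *For every $N$ divisible by 3 there is a collection that has a three-class estimate with $E\le1/(12N)$ and on which the following holds. For every $\alpha\in(0,1]$ and every pivot order, COREQ either creates at least $N/3$ classes, or has $E\ge1/36$ for every choice of $C$.*

*Proof.* Take $N/3$ copies each of two unit vectors with inner product $1/2$. Add the $N/3$ vectors $(e_0+e_i)/\sqrt2$, where $e_0,e_1,\dots$ are orthonormal and orthogonal to the first two vectors. The three groups give an estimate that errs only on $N/3$ diagonal entries, by $1/2$ each.

If $\alpha>1/2$, every series of the third group becomes a singleton. If $\alpha\le1/2$, the first two groups form one class. Its diagonal block covers $4/9$ of the matrix and has equally many entries $1$ and $1/2$. Hence $E\ge\frac49\cdot\frac1{16}$. ∎

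### 6.2 Adaptive thresholds

We now keep the greedy procedure of COREQ but allow a separate threshold for each class. The pivots and thresholds may depend on the full matrix.

**Theorem 4.** *For every collection there are pivots and thresholds $\alpha_k\in[-1,1]$ for which the greedy procedure creates at most $K$ classes, and the block averages have $E\le(2+o(1))/\ln K$. The error term tends to zero as $K\to\infty$, uniformly over all collections.*

*Proof.* Write $|z|_\Sigma^2=z^\top\Sigma z$. Let $U$ be the set of unassigned series, and let $x,p$ be independent and uniform in $U$. For $\beta>0$ put
$$F=e^{-\beta|x-p|^2/2}=e^{\beta(\langle x,p\rangle-1)} .$$
Since $\mathbb E\langle x,p\rangle\ge0$, Jensen's inequality gives $\mathbb EF\ge e^{-\beta}$.

For $\omega\sim\mathcal N(0,\beta I)$ we have $e^{-\beta|z|^2/2}=\mathbb E_\omega e^{i\langle\omega,z\rangle}$. Differentiate twice in a unit direction $u$, and average over $z=x-p$. This gives
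$$\mathbb E\big[F\,(\beta-\beta^2\langle u,x-p\rangle^2)\big]=\mathbb E_\omega\Big[\langle u,\omega\rangle^2\,\big|\mathbb E_xe^{i\langle\omega,x\rangle}\big|^2\Big]\ge0 .$$
Averaging over the eigenvectors of $\Sigma$, weighted by their eigenvalues, yields
$$\beta\,\mathbb E\big[F\,|x-p|_\Sigma^2\big]\le\mathbb EF. \tag{7}$$

Choose the pivot $p$ uniformly from $U$. Let $\alpha=\max(-1,1-Y)$, where $Y$ is independent and exponential with rate $\beta$. Given $x$ and $p$, the series $x$ joins the class with probability $F$.

Let $a$ be the fraction of $U$ that joins. Let $c$ be the sum of $|x-p|_\Sigma^2$ over the class, divided by $|U|$. For $\delta=1/L$, inequality (7) gives
$$\mathbb E\big[a-(1-\delta)\beta c\big]\ge\delta\,\mathbb EF\ge\delta e^{-\beta}.$$
So some choice of $(p,\alpha)$ has both $a\ge\delta e^{-\beta}$ and $c/a\le1/((1-\delta)\beta)$.

Set $e^\beta=(K-1)/L^2$, so that $\beta=(1-o(1))L$. Make such a choice $K-1$ times, or until no series remain. At most a fraction $\exp(-(K-1)\delta e^{-\beta})=1/K$ of the series is left. These form a last class with threshold $-1$.

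Class means minimize the sum of squared $|\cdot|_\Sigma$-distances, and $|x-p|_\Sigma^2\le4$. Therefore
$$\langle\Sigma,\Sigma-S\rangle=\frac1N\sum_i\big|x_i-(\Pi X)_i\big|_\Sigma^2\le\frac1{(1-\delta)\beta}+\frac4K .$$
By Lemma 1, $E=2\langle\Sigma,\Sigma-S\rangle-\|\Sigma-S\|^2\le(2+o(1))/L$. ∎

This guarantee is asymptotically within a factor $6.52$ of the best worst-case guarantee of any partition.

## 7 Conclusion and future work

For growing $K$ and vanishing model size, no method can guarantee a mean squared loss below $(0.3069\ldots-o(1))/\ln K$. A pivot algorithm reaches this limit with $q_*N\ln K$ computations, and no smaller constant suffices for such algorithms. The greedy partitions of COREQ can reach the same order with adaptive thresholds, but not with a fixed one.

Three constants remain open. For pairwise algorithms and $N\ge K^3$, we show only that every $q<q_*/2$ is insufficient and that any unbounded $q$ suffices. For the absolute loss we determine the order but not the constant. For adaptive thresholds the best constant lies between $0.3069\ldots$ and $2$, and we have not studied how few computations suffice to find them.
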